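\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}

\title{Exact Individualized Rank Aggregation using\\ Nearly Linearly Many Adaptive Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative ranking, each of $d_1$ users orders $d_2$ items according to a row of an unknown matrix of rank $r$, and the only data are pairwise preferences. Existing theory estimates this matrix approximately. We show that adaptively chosen comparisons recover the entire ranking of every user \emph{exactly}, in polynomial time, from $(d_1+d_2)\,\mathrm{poly}(r,\log(d_1+d_2))$ comparisons in total. No features of users or items are given. The latent vectors are drawn from unknown distributions in a nonparametric class that contains all well-conditioned centered log-concave laws. By contrast, sorting the lists separately takes order $d_1d_2\log d_2$ comparisons, and a non-adaptive design needs order $d_1d_2^2$.
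\end{abstract}

\section{Introduction}
The purpose of individualized rank aggregation is to give each user a ranking of all items, including those she has never compared. Lu and Negahban~\cite{LN} proved that a bounded score matrix of rank $r$ can be estimated in Frobenius norm from about $r(d_1+d_2)$ random comparisons, up to a logarithm. Such an estimate is far from determining the rankings. Neighbors in a list differ in score by about $1/d_2$, and the closest pair by about $1/d_2^2$.

Exact rankings are cheap when the items come with $r$-dimensional features. Jamieson and Nowak~\cite{JN} showed that $O(r\log d_2)$ adaptive comparisons then identify a random ranking. Lu and Negahban name the need for features as a weakness of that result, and they leave adaptive sampling in their own model open. Can the users jointly supply the missing features, precisely enough to sort every list, at a nearly linear total cost?

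We prove that they can. The guiding count is as follows. About $d_1d_2^2w$ comparisons have a score gap below $w$, and each of these near ties constrains the $r(d_1+d_2)$ unknowns at precision $w$. While near ties outnumber unknowns, a few of them should suffice to halve the error. Once they do not, we can afford to ask them all. Three things make this hard to prove. The near ties are strongly dependent, each gives only an inequality between unknown vectors, and no comparison can detect a monotone distortion of a user's scores.

\paragraph{Past Work}
The passive theory of~\cite{LN} was extended to other losses and choice models in~\cite{Park,NOTX} and to nonconvex algorithms in~\cite{SEG}. Entrywise and top-$K$ guarantees appear in~\cite{FKZ,LSS}, and user-specific monotone links in~\cite{GKG,KS}. These results are approximate or require separated scores. Adaptive matrix completion~\cite{KrS} is exact, but it observes real entries. Adaptive localization of a user~\cite{JN,MD} requires item features. The near-linear decision trees for sorting sumsets~\cite{KLM} use a known linear structure and compare differences of scores. For the related problem of ordinal embedding, Jamieson and Nowak~\cite{JN2} conjectured that nearly linearly many adaptive comparisons determine all the others. For our problem with $d_1$ and $d_2$ comparable, we know of no earlier subquadratic bound.

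We borrow several tools. Querying inside a shrinking band is margin-based active learning~\cite{BBZ}. Our initialization is a linear programming form of additive principal components~\cite{DBS}. That an additive relation fixes ordinal scales up to affine maps is the classical idea behind Pexider's equation and conjoint measurement~\cite{LT}. We also use the scenario bound for random convex programs~\cite{CC}.

\paragraph{Our contributions}
Theorem~\ref{main} gives exact recovery of all rankings from nearly linearly many comparisons, with no features and no knowledge of the latent distributions. Its main ingredient, Lemma~\ref{contract}, shows that a linear program on a sparse set of near ties shrinks the error at every scale, up to an affine change of coordinates. Proposition~\ref{lower} shows that adaptivity is necessary, and so is some assumption beyond low rank. Section~\ref{model} gives the model, Section~\ref{proc} the procedure, Section~\ref{results} the results, and Section~\ref{proofs} the proofs.

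\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean and operator norms. Put $d=d_1+d_2$ and $L=50r\kappa\log d$, with $\kappa$ as in Assumption~\ref{ass}. The letters $C,c$ denote positive universal constants that may change from line to line. We write $x\lesssim y$ for $x\le L^Cy$. These constants never depend on the accuracy parameters $\eps,w,\rho$ used below.

\section{Problem Statement and Model}\label{model}
\subsection{Data and Observation Model}
User $k$ gives item $l$ the score $\Theta^*_{k,l}=\ip{u_k}{v_l}$, where $u_k,v_l\in\R^r$ are hidden and $r\ge2$.

\begin{assumption}\label{ass}
The latent vectors are independent, and for some $\kappa\ge1$ the following hold.
\begin{itemize}
\item[(a)] The items have a common density $p$ with $p_0/\kappa\le p\le\kappa p_0$, where $p_0$ is a log-concave density with mean zero and identity covariance.
\item[(b)] The users are identically distributed unit vectors, and $t/\kappa\le\Prob(|\ip ua|\le t)\le\kappa t$ for every unit vector $a$ and every $t\in(0,1]$.
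\end{itemize}
\end{assumption}

A \emph{question} $(k,l,j)$ asks user $k$ to compare items $l$ and $j$. Its \emph{gap} is $z=\Theta^*_{k,l}-\Theta^*_{k,j}$. The answer $y\in\{\pm1\}$ equals $\sign z$ whenever $|z|>\zeta$, where $\zeta\ge0$ is the \emph{resolution}. Otherwise $y$ is drawn independently from an arbitrary law depending on $(u_k,v_l,v_j)$. The noiseless case is $\zeta=0$. The learner knows $r,\kappa,\zeta$ and may choose each question after seeing the earlier answers.

\paragraph{Discussion of assumptions:}
The mean and covariance in (a) only fix coordinates. The class contains every log-concave density, and every density bounded above and below on a convex body. When $\zeta=0$, the unit norm in (b) is also only a normalization, since any increasing transformation of a row leaves the answers unchanged. The upper bound in (b) keeps the users from concentrating near a hyperplane. The lower bound says that for any two items, some users are nearly indifferent. Both hold for the direction of a centered log-concave vector, with $\kappa$ polynomial in $r$ and in the condition number of its covariance.

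\section{Estimation Procedure}\label{proc}
The latent vectors are identifiable only up to a change of coordinates. A \emph{frame} is a pair $(A,b)$ with $\|A\|,\|A^{-1}\|,\|b\|\le L^{C_0}$, where $C_0$ is the universal constant of Lemma~\ref{start}. In this frame an item has coordinates $Av+b$ and a user has coordinates $A^{-T}u/\|A^{-T}u\|$. Each gap is multiplied by a factor in $[L^{-C_0},L^{C_0}]$. An item with $\|v\|\le L$ has norm at most $R:=2L^{C_0+1}$ in every frame.

The procedure builds \emph{locators} out of a pool of users and items. A locator takes a new user or item, called the target. It asks questions that involve the target and previously used pool members, and it returns a vector (a unit vector for a user).
\begin{itemize}
\item A user locator and an item locator are \emph{$w$-accurate with failure probability $\pi$} in a frame if a random target is \emph{well located} with probability at least $1-\pi$. This means that the output is within $w$ of the target's coordinates and, for an item, that its original norm is at most $L$.
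\item An item locator is \emph{$(\eps,w)$-rough} if its error on a random target is at most $\eps w$ with probability at least $1-\eps$.
\end{itemize}
Given $w$-accurate estimates, a question is \emph{in the band} if $\hat z=\ip{\hat u_k}{\hat v_l-\hat v_j}$ satisfies $|\hat z|\le6Rw$. If its three members are well located, then $|\hat z-z|\le4Rw$, so
\begin{equation}\label{band}
|z|\le2w\quad\Longrightarrow\quad\text{in the band}\quad\Longrightarrow\quad|z|\le10Rw .
\end{equation}
With each scale $w$ we associate integers $m_1\le m_2$, specified below, such that $1\le m_1m_2w\le2+w$. Each subroutine takes fresh members from the pool. If a program is infeasible or a step is abandoned, its output is arbitrary.

\paragraph{Start$(\eps)$.}
Take users $0,\dots,r$, take $M=\lceil1/\eps\rceil$ pivot items, and take $n=\lceil\eps^{-4}\rceil$ pairs of items $(v_i,v_i')$. Let $N_k(v)$ be the number of pivots that user $k$ places below $v$. Over tables $G_k:\{0,\dots,M\}\to[-1,1]$, solve the linear program
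\begin{align*}
\text{maximize}\quad&\frac1n\sum_i\sign\big(N_0(v_i)-N_0(v_i'))\,\big(G_0(N_0(v_i))-G_0(N_0(v_i'))\big)\\
\text{subject to}\quad&\frac1n\sum_i\Big|\sum_{k=0}^rG_k(N_k(v_i))\Big|\le\sqrt\eps .
\end{align*}
Return the item locator $v\mapsto(G_k(N_k(v)))_{k=1}^r$.

\paragraph{Contract$(\eps,w)$.}
This step turns $w$-accurate locators into a rough item locator. Put $\delta=\eps w$ and $n_i=m_i\lceil\eps^{-2}\rceil$. Locate a \emph{panel} of $n_1$ users and $n_2$ items. For any further item $v$, compute $\hat v$ and ask every question in the band that compares $v$ with a panel item $j$ for a panel user $k$. Abandon the item if there are more than $n_1n_2w/\eps$ such questions. The answers give the constraints
\begin{equation}\label{lp}
y_{kj}\big(\hat z_{kj}+w\ip{\hat u_k}{e-e_j}+w\ip{f_k}{\hat v-\hat v_j}\big)\ge-3\delta
\end{equation}
on corrections $f_k,e_j,e\in[-1,1]^r$. The vector $x=((f_k),(e_j))$ is shared, while each further item has its own $e$.

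Take $N=\lceil r(n_1+n_2)\eps^{-2}\rceil$ training items. Fix the $x$ of least norm for which~\eqref{lp} is solvable for every training item that was not abandoned. This is a convex quadratic program. Given a target, the new locator solves~\eqref{lp} for $e$ and returns $\tilde v=\hat v+we$.

\paragraph{Boost$(\eps,\rho)$.}
This step turns $\rho$-accurate locators and an $(\eps,\rho)$-rough locator into more accurate locators. Put $\delta=\eps^{1/8}\rho$. A \emph{trial} uses $\lceil\eps^{-1/4}\rceil$ disjoint blocks of helpers, which have been located by the given locators.
\begin{itemize}
\item For a target user, a block consists of two sets of items, of sizes $m_1$ and $m_2$. Ask her about every pair across the two sets that is in the band. By solving $2r$ linear programs, find $u'$ with $\|u'\|_\infty=1$ and $y\ip{u'}{\tilde v_l-\tilde v_j}\ge-\delta/4$ for all answers in the trial. Output $u'/\|u'\|$.
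\item For a target item, a block consists of $m_1$ users and $m_2$ items. These users also receive estimates $\tilde u_k$ from the new user locator. Ask every question in the band formed by the target with a user and an item of one block. Output any $v'\in[-R,R]^r$ with $y\ip{\tilde u_k}{v'-\tilde v_j}\ge-L^{C_1}\delta$ for all answers in the trial.
\end{itemize}
A trial is abandoned if it would need more than $1/\eps$ questions. Each new locator runs $\lceil C\log d\rceil$ trials with disjoint helpers. It returns the output that is the center of the smallest ball containing a majority of the outputs.

\paragraph{The full procedure.}
The parameters $\eps_0,\eps_0',\eps_1,\eps_1',w_0,1/Q$ are fixed negative powers of $L$, and $C_1,C_2$ are universal constants. All are chosen in Section~\ref{proofs}. If $\min(d_1,d_2)<Q$, run randomized quicksort for each user. Otherwise put
\[
D_1=\lfloor\min(d_1,d_2)/Q\rfloor,\quad D_2=\lfloor d_2/Q\rfloor,\quad w_{\min}=\frac1{D_1D_2},\quad w_*=\max\{w_{\min},L^{C_0}\zeta/\eps_1\}.
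\]
At a scale $w\ge w_{\min}$ use $m_2=\min(D_2,\lceil1/w\rceil)$ and $m_1=\lceil1/(wm_2)\rceil\le D_1$. Split the users and items evenly into $T=\lceil C\log d\rceil$ pools, and do the following in each pool.
\begin{enumerate}
\item Run Start$(\eps_0)$. Then run Boost$(\eps_0',2R)$, starting from the trivial locators that return a fixed unit vector for a user and zero for an item. Set $w=w_0$.
\item While $w\ge w_*$, run Contract$(\eps_1,w)$ and Boost$(\eps_1',L^{C_2}w)$, and halve $w$.
\item Locate everyone outside the pool. On each question among them, vote $\sign\hat z$ if $|\hat z|>4Rw$, and abstain otherwise.
\end{enumerate}
A question is \emph{decided} if more than $T/2$ pools cast the same vote, and that vote is the output. If $w_*=w_{\min}$, ask all undecided questions. Otherwise answer them arbitrarily.

\section{Main Results}\label{results}
\begin{theorem}\label{main}
Under Assumption~\ref{ass}, the procedure runs in polynomial time and asks at most
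\[
(d_1+d_2)\,L^{C}=(d_1+d_2)\,\mathrm{poly}(r,\kappa,\log d)
\]
questions in expectation. With probability at least $1-d^{-4}$, it outputs the correct sign of every gap with $|\Theta^*_{k,l}-\Theta^*_{k,j}|>L^C\zeta$. In particular, with noiseless answers it recovers all $d_1$ rankings exactly.
\end{theorem}

Essentially every user and item must take part in some question, so the bound is optimal up to the factor $L^C$. For $d_1=d_2$ and fixed $r,\kappa$, the average user makes polylogarithmically many comparisons and receives her exact ranking of all $d_2$ items.

Two noise models reduce to the theorem. Independent flips with probability at most $1/3$ are removed by repeating each question $O(\log d)$ times. In the Bradley--Terry--Luce model of~\cite{LN} with scores $\alpha\Theta^*$, a question with gap above $\zeta=10\log(d)/\alpha$ is answered wrongly with probability at most $d^{-10}$. By a union bound, the procedure then orders every pair whose log-odds exceed $L^C$, at a cost bounded independently of $\alpha$. The error bound in~\cite{LN} grows exponentially with the range of the scores.

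\begin{prop}\label{lower}
Let the answers be noiseless.
\begin{itemize}
\item[(a)] Let the items be standard Gaussian, the users uniform on the sphere, and $d_2\ge C$. Any method that fixes at most $d_1d_2^2/1000$ questions in advance misranks some user with probability at least $2/5$, even if it is given the item vectors.
\item[(b)] Any adaptive method that recovers all rankings with probability at least $2/3$ for every matrix of rank at most two asks, on some such matrix, at least $d_1(d_2-1)/3$ questions in expectation.
\end{itemize}
\end{prop}

\section{Proof of Main Result}\label{proofs}
We state one lemma for each subroutine and deduce the theorem. The lemmas are proved afterwards. The published results that we use are stated in Section~\ref{tools}.

\subsection{Proof of Theorem~\ref{main}}
In every lemma, $1/d\le\eps\le L^{-C}$ for a sufficiently large universal $C$. We condition on everything that precedes the subroutine. In Lemmas~\ref{contract} and~\ref{boost}, vectors, gaps and the resolution are measured in the frame at hand.

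\begin{lemma}\label{start}
Let $\zeta\le\eps^6$. With probability at least $0.95$, the output of Start$(\eps)$ is $(L^C\eps^c,1)$-rough in a frame with $\|A\|,\|A^{-1}\|,\|b\|\le L^{C_0-1}$, where $C_0$ is universal.
\end{lemma}

\begin{lemma}\label{contract}
Let the given locators be $w$-accurate with failure probability at most $d^{-10}$, where $d^{-2}\le w\le\eps$ and $\zeta\le\eps w$. With probability at least $1-L^C\eps^c$, there are $A,b$ with $\|A\|,\|b\|\lesssim1$ such that the output of Contract$(\eps,w)$ satisfies
\[
\Prob\big(\|\tilde v-v-w(Av+b)\|>L^C\eps^cw\big)\le L^C\eps^c
\]
for a random target $v$.
\end{lemma}

\begin{lemma}\label{boost}
Let the given locators be $\rho$-accurate with failure probability $\pi\le d^{-11}$, and let the further item locator be $(\eps,\rho)$-rough in the same frame. Let $d^{-2}\le\rho\le2R$ and $\zeta\le\eps\rho$. With probability at least $1-d^{-4}$, the output of Boost$(\eps,\rho)$ is $L^C\eps^{1/8}\rho$-accurate with failure probability at most $\pi+d^{-15}$.
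\end{lemma}

\emph{One round.} Suppose that the locators are $w$-accurate in some frame. Apply Lemma~\ref{contract} and compose the frame with $v\mapsto v+w(Av+b)$. In the new coordinates the old locators are $\rho$-accurate, where $\rho=L^{C_2}w$ for a universal $C_2$. The new item locator is $(\eps_1',\rho)$-rough, where $\eps_1'=L^C\eps_1^c\ge\eps_1$. Lemma~\ref{boost} then gives accuracy $L^C\eps_1^cw$. Choose $\eps_1$ so small that this is at most $w/2$, and that the failure probabilities of the at most $2\log_2d$ rounds sum to less than $0.04$. The conditions on $\zeta$ hold because $w\ge w_*$.

\emph{One pool.} Choose $w_0\le\eps_1$ so small that $L^{C_2}w_0\le1$ and the sum of $w(\|A\|+\|b\|)$ over all rounds is at most $1/4$. The composed maps then remain frames. Next choose $\eps_0$, and $\eps_0'=L^C\eps_0^c$, so that Lemmas~\ref{start} and~\ref{boost} give accuracy $w_0$. The trivial locators qualify as input, since $\Prob(\|v\|>L)\le d^{-20}$ by Section~\ref{tools}. We may assume $\zeta\le\eps_0^6L^{-C_0}$. Otherwise the theorem is vacuous for large $C$, as all gaps are at most $2L$ with probability $1-d^{-19}$.

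Each subroutine uses at most $L^Cm_1$ users and $L^Cm_2$ items, and adds at most $L^C$ questions per target. These exponents do not depend on $Q$. So for $Q$ a large enough power of $L$, the pools are never exhausted, and all accuracy parameters $\eps$ are at least $1/Q\ge1/d$. With probability at least $0.9$, a pool ends with locators that are $w$-accurate for some $w\le w_*$, with failure probability at most $d^{-11}$. Call such a pool good.

\emph{Voting.} Whether a pool is good depends only on its own members and the answers among them. Hence the pools are independent, and at least $3T/4$ are good with probability $1-d^{-5}$. With probability $1-d^{-8}$, every good pool locates all outsiders well. On these events no good pool casts a wrong vote, so all decided questions are correct.

A question meets at most three pools. It is therefore decided as soon as its gap exceeds $8RL^{C_0}w_*$ in absolute value. If $w_*>w_{\min}$, this threshold is at most $L^C\zeta$. If $w_*=w_{\min}$, we ask the undecided questions. A gap has density at most $C\kappa$, so their expected number is at most
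\[
L^Cd_1d_2^2w_{\min}+d^3\cdot d^{-4}\le L^{C'}\max(d_1,d_2).
\]
All other steps ask at most $dL^C$ questions. The computation consists of polynomially many linear and convex quadratic programs, and rounding the estimates to $O(\log d)$ bits does not affect the bounds.

Finally let $\min(d_1,d_2)<Q$. Quicksort makes $O(d_2\log d_2)$ expected comparisons on any tournament~\cite{AM}, so the total is $O(Qd\log d)$. Two items are separated only by their comparisons with a pivot, so every gap above $2\zeta$ is ordered correctly. \qed

\subsection{Regularity and Additive Relations}
We first record the properties of the distributions that we need.

\begin{lemma}\label{reg}
In the original coordinates, and in every frame, the following hold. Here $p_0$ is expressed in the same coordinates and $\bar v$ is its mean.
\begin{itemize}
\item[(i)] $t\lesssim\Prob(|\ip ua|\le t)\lesssim t$ for unit $a$ and $t\in(0,1]$.
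\item[(ii)] Under $p$ or $p_0$ we have $\E\|v\|^2\lesssim1$. Every orthogonal projection of $v$ to one or two dimensions has density $\lesssim1$. This density is $\gtrsim1$ within some distance $\gamma_0\gtrsim1$ of the projection of $\bar v$.
\item[(iii)] For $h>0$ there is a log-concave function $q$ with $\int q\ge1-L^Ch$ and $q(v)\le p_0(v+a)$ for all $v$ and all $\|a\|\le h$.
\item[(iv)] With probability at least $0.99$, independent users $u_0,\dots,u_r$ are \emph{generic}: any $r$ of them form a matrix with least singular value $\gtrsim1$. In that case $\sum_k\lambda_ku_k=0$ for some coefficients with $\lambda_0=1$ and $1\lesssim|\lambda_k|\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}
A frame distorts lengths by factors $\lesssim1$. So (i) follows from Assumption~\ref{ass}(b), and (ii) from Section~\ref{tools}. For (iii), work in the original coordinates and put $t=9h$. We may assume $t\le1/2$. Log-concavity and Section~\ref{tools} give
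\[
p_0(v+a)\ge p_0\big(\tfrac v{1-t}\big)^{1-t}p_0(a/t)^t\ge e^{-Crt}p_0\big(\tfrac v{1-t}\big)=:q(v),
\]
and $\int q=e^{-Crt}(1-t)^r$. For (iv), by (i) and a union bound, each user is at distance $\gtrsim1$ from the span of any $r-1$ others. This bounds the singular values. Solving for the coefficients gives $|\lambda_k|\lesssim1$, and for $k\ge1$ we have $|\lambda_k|=\|\sum_{i\ne k}\lambda_iu_i\|\gtrsim1$.
\end{proof}

The next lemma is what rules out nonlinear distortions of the scores.

\begin{lemma}\label{pex}
Let $u_0,\dots,u_r$ be generic, let $v\sim p$, and put $s_k=\ip{u_k}v$. Let $g_k$ be measurable functions with $|g_k|\lesssim1$, and let $\phi\in\R^r$. Suppose that $F(v)=\sum_kg_k(s_k)-\ip\phi v$ satisfies $\Prob(|F(v)|>\eps)\le\eps$. Then there are affine functions $\ell_k$, with coefficients $\lesssim1$ in absolute value, such that $\E|g_k(s_k)-\ell_k(s_k)|\lesssim\eps^c$.
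\end{lemma}

\begin{proof}
By symmetry take $k=0$. Choose $a\perp u_1,\dots,u_{r-1}$ and $b\perp u_2,\dots,u_r$ with $\ip{u_0}a=\ip{u_0}b=1$ and $\|a\|,\|b\|\lesssim1$. Since $r\ge2$, every $u_k$ with $k\ge1$ is orthogonal to $a$ or to $b$. Therefore
\[
F(v+ta+tb)-F(v+ta)-F(v+tb)+F(v)=\nabla_t^2g_0(s_0),
\]
where $\nabla_t^2g(s)=g(s+2t)-2g(s+t)+g(s)$.

Put $h=\eps^{1/10}$. Take $q$ from Lemma~\ref{reg}(iii) for shifts up to $h(\|a\|+\|b\|)$, and let $q_0$ be its marginal along $u_0$. For $0<t\le h$, each of the four terms on the left exceeds $\eps$ in absolute value on a set of $q$-mass $\lesssim\eps$. Since $g_0$ is bounded, $\int|\nabla_t^2g_0|\,q_0\lesssim\eps$.

The function $q_0$ is log-concave, so $I=\{q_0\ge h\}$ is an interval, of length at most $1/h$. Splitting at $|s|=h^{-1/2}$ shows that $q_0$ has mass $\lesssim h^{1/2}$ outside $I$. Since $q\le p_0$ and $\int q\ge1-L^Ch$, we get $\Prob(s_0\notin I)\lesssim h^{1/2}$. Whitney's inequality gives an affine $\ell_0$ with
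\[
\int_I|g_0-\ell_0|\lesssim h^{-4}\cdot\eps/h=\eps^{1/2}.
\]
By Lemma~\ref{reg}(ii), $|\ell_0|\lesssim1$ on a subset of $[-L^C,L^C]$ of Lebesgue measure $\gtrsim1$. This bounds its coefficients. Applying the density bound on $I$ and Cauchy--Schwarz outside $I$ gives $\E|g_0-\ell_0|\lesssim\eps^{1/2}+h^{1/4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{start}}
This proof uses only the original coordinates, so its constants do not depend on $C_0$. The users are generic with probability $0.99$. Except with probability $\lesssim\eps$, all training questions have gap above $\zeta$, and the same holds for the questions about a random target. With correct answers, $G_k(N_k(v))$ is a step function $g_k$ of $s_k=\ip{u_k}v$, with steps at the scores of the pivots.

The objective and the constraint are averages of bounded terms that are Lipschitz in the $(r+1)(M+1)$ table entries. Apply Hoeffding's inequality and a union bound over a grid of mesh $\eps$. With probability $0.99$, both averages are uniformly within $L^C\eps$ of their expectations.

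By exchangeability of $v$ and the pivots, the step containing $s_k$ meets $[-L,L]$ in expected length at most $4L/(M+1)$. So with probability $0.99$ there are nondecreasing step functions $\bar s_k$, bounded by $L$, with $\sum_k\E|\bar s_k-s_k|\lesssim\eps$. The tables $\lambda_k\bar s_k/(L\max_i|\lambda_i|)$ are feasible. Their objective is $\gtrsim1$, because $\E|s_0-s_0'|\gtrsim1$ for an independent copy $s_0'$. Hence the optimal tables satisfy
\[
\E\Big|\sum_kg_k(s_k)\Big|\le2\sqrt\eps,\qquad \E|g_0(s_0)-g_0(s_0')|\gtrsim1 .
\]

Markov's inequality and Lemma~\ref{pex} give $\E|g_k(s_k)-\alpha_ks_k-\beta_k|\lesssim\eps^c$ with $|\alpha_k|,|\beta_k|\lesssim1$. The second inequality above forces $|\alpha_0|\gtrsim1$. The first, with the density bound, forces $\|\sum_k\alpha_ku_k\|\lesssim\eps^c$. For $k\ge1$, genericity then gives
\[
|\alpha_k|\ge\Big\|\sum_{i\ne k}\alpha_iu_i\Big\|-L^C\eps^c\gtrsim1 .
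\]
Take $A$ with rows $\alpha_ku_k^T$ and $b$ with entries $\beta_k$, for $k=1,\dots,r$. \qed

\subsection{Proof of Lemma~\ref{contract}}
The panel and the training items are all well located except with probability $d^{-9}$.

\emph{Step 1: most targets are feasible.} Condition on a well located panel. The true corrections are $f_k^*=(u_k-\hat u_k)/w$, $e_j^*=(v_j-\hat v_j)/w$ and $e^*=(v-\hat v)/w$. For a well located item, the bracket in~\eqref{lp} at these values is within $2w^2\le2\delta$ of the gap $z_{kj}=\ip{u_k}{v-v_j}$. Also $y_{kj}z_{kj}\ge-\zeta\ge-\delta$. So the true corrections are feasible.

Each item defines a closed convex set of admissible $x$. For the analysis, let this set be the whole cube if the item is abandoned or not well located. These sets are i.i.d.\ and have a common point. By the scenario bound and Markov's inequality, with probability $1-\eps$ the chosen $x$ is inadmissible for a random target with probability at most $\eps$. By~\eqref{band} and Lemma~\ref{reg}(ii), a target is abandoned with probability $\lesssim\eps$.

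Fix this $x$. For a well located target with solution $e$, put $f_k'=f_k-f_k^*$, $e_j'=e_j-e_j^*$ and $e'=e-e^*$. The output is $\tilde v=v+we'$. Define
\[
\Phi_k=\ip{u_k}{e'}+\ip{f_k'}v,\qquad b_{kj}=\ip{u_k}{e_j'}+\ip{f_k'}{v_j},\qquad\Delta_{kj}=\Phi_k-b_{kj}.
\]
All three are $\lesssim1$ in absolute value. The bracket in~\eqref{lp} equals $z_{kj}+w\Delta_{kj}$ up to an error $\lesssim w^2$. Every question with $\delta<|z_{kj}|\le2\delta$ is asked and is answered correctly. Hence, for either choice of sign,
\begin{equation}\label{onesided}
\pm z_{kj}\in(\delta,2\delta]\quad\Longrightarrow\quad\pm\Delta_{kj}\ge-L^C\eps .
\end{equation}

\emph{Step 2: fine ties are a good sample of coarse ties.} Cut the real line into bins of length $\eps$. Define the kernels
\[
K_\pm(s,t)=\delta^{-1}\mathbf 1\{\pm(s-t)\in(\delta,2\delta]\},\qquad K_0(s,t)=\eps^{-1}\mathbf 1\{s,t\text{ lie in the same bin}\}.
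\]
Each is a probability density in either argument and vanishes when $|s-t|>\eps$. For an array $X=(X_{kj})$ and $\sigma\in\{+,-,0\}$ write
\[
S_\sigma(X)=\frac1{n_1n_2}\sum_{k,j}X_{kj}\,K_\sigma\big(\ip{u_k}v,\ip{u_k}{v_j}\big).
\]
We claim that, except with probability $\lesssim\eps^c$, the panel has the following property. For every array with $|X_{kj}|\le1$ that does not depend on $v$,
\begin{equation}\label{sampler}
\Prob_{v\sim p}\big(|S_\pm(X)-S_0(X)|>\eps^c\big)\lesssim\eps^c .
\end{equation}

Put $\tau=\eps^{1/10}$ and $p_1=p_0*N(0,\tau^2I)$. By Lemma~\ref{reg}(iii), the total variation distance between $p_0$ and $p_1$ is $\lesssim\tau$. Since $p\le\kappa p_0$, it suffices to bound the second moment of $S_\pm(X)-S_0(X)$ under $p_1$. Write this difference as $n_1^{-1}\sum_kh_k(\ip{u_k}v)$, and let $\theta_{kk'}$ be the sine of the angle between $u_k$ and $u_{k'}$.

Suppose that $\theta_{kk'}\ge\tau$. Under $p_1$, the pair $(\ip{u_k}v,\ip{u_{k'}}v)$ is a mixture of Gaussians whose covariance has least eigenvalue at least $\tau^4/2$. Its density is therefore $C\tau^{-6}$-Lipschitz. Each function $K_\pm(\cdot,t)-K_0(\cdot,t)$ has integral zero, has $L^1$ norm at most two, and is supported within $\eps$ of $t$. It follows that $|\E_vh_kh_{k'}|\le C\eps\tau^{-6}$, whatever the array.

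For the remaining pairs, including $k=k'$, use the envelope
\[
|h_k|\le H_k:=\frac1{n_2}\sum_j(K_++K_-+K_0)\big(\ip{u_k}v,\ip{u_k}{v_j}\big),
\]
which does not depend on the array. Average over the panel items, treating equal and distinct indices $j,j'$ separately. Lemma~\ref{reg}(ii) gives
\[
\E H_kH_{k'}\lesssim1+\frac1{n_2}\min\Big(\frac1\delta,\frac1{\theta_{kk'}}\Big).
\]
For $k\ne k'$, Lemma~\ref{reg}(i) gives $\Prob(\theta_{kk'}\le t)\lesssim t$, so the minimum has expectation $\lesssim\log(1/\delta)\lesssim1$. Thus
\[
\E\,\frac1{n_1^2}\sum_{k,k':\,\theta_{kk'}<\tau}H_kH_{k'}\lesssim\tau+\frac1{n_1}+\frac1{n_2}+\frac1{n_1n_2\delta}\lesssim\tau .
\]
Markov's inequality over the panel, followed by Chebyshev's inequality over $v$, proves~\eqref{sampler}.

\emph{Step 3: the error is nearly a function of the score.} We have $\Delta_{kj}=\ip{\omega_{kj}}{(e',v,-1)}$, where $\omega_{kj}=(u_k,f_k',b_{kj})$ does not depend on the target. Apply~\eqref{sampler} to the $O(r^2)$ entries of $\omega_{kj}$ and $\omega_{kj}\omega_{kj}^T$, suitably scaled. Note also that $\E_vS_\pm(1)\lesssim1$. So there is an event $\mathcal E$ of probability $1-L^C\eps^c$ on which the target is well located, a solution $e$ is found, $S_\pm(1)\le\eps^{-1/2}$, and
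\[
|S_\pm(\Delta)-S_0(\Delta)|+|S_\pm(\Delta^2)-S_0(\Delta^2)|\lesssim\eps^c .
\]
This holds however $e'$ depends on the target.

On $\mathcal E$, the minus case of~\eqref{onesided} gives $S_-(\Delta)\lesssim\eps^{1/2}$, and hence $S_+(\Delta)\lesssim\eps^c$. The plus case bounds the negative part of $\Delta$ in $S_+$, so $S_+(|\Delta|)\lesssim\eps^c$. Since $\Delta$ is bounded, $S_+(\Delta^2)\lesssim\eps^c$, and therefore $S_0(\Delta^2)\lesssim\eps^{c}$.

Put $s_k=\ip{u_k}v$. Let $\hat p_k(s)=n_2^{-1}\sum_jK_0(s,\ip{u_k}{v_j})$ be the histogram of user $k$'s panel scores. Let $g_k(s)$ be the mean of $b_{kj}$ over the panel items whose score lies in the bin of $s$, or zero if there are none. By Jensen's inequality, on $\mathcal E$,
\begin{equation}\label{weighted}
\frac1{n_1}\sum_k\hat p_k(s_k)\big(\Phi_k-g_k(s_k)\big)^2\le S_0(\Delta^2)\lesssim\eps^{c_1}
\end{equation}
for a universal $c_1\in(0,1)$.

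To remove the weights, put $t=\eps^{c_1/2}$. The target and the panel items are exchangeable, and $[-R,R]$ meets $\lesssim1/\eps$ bins. At most $L^C(t\eps n_2+1)/\eps$ of these $n_2+1$ items lie in such a bin together with at most $t\eps n_2$ others. Hence $\Prob(\hat p_k(s_k)\le t)\lesssim t+1/(\eps n_2)\lesssim t$, where the probability is over the panel and the target. By Markov's inequality over the panel and~\eqref{weighted}, except with probability $\lesssim\eps^c$,
\begin{equation}\label{ridge}
\frac1{n_1}\sum_k\E\big[\mathbf 1_{\mathcal E}\,|\Phi_k-g_k(s_k)|\big]\lesssim\eps^c ,
\end{equation}
where the expectation is over the target and its answers.

\emph{Step 4: the error is nearly affine.} Divide the panel users into disjoint groups of $r+1$. By Lemma~\ref{reg}(iv), at least half of the groups are generic with probability $1-\eps$. By~\eqref{ridge}, some generic group, relabelled $u_0,\dots,u_r$, has $\E[\mathbf 1_{\mathcal E}|\Phi_k-g_k(s_k)|]\lesssim\eps^c$ for all of its members. The relation $\sum_k\lambda_ku_k=0$ eliminates $e'$:
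\[
\sum_{k=0}^r\lambda_k\Phi_k=\ip\phi v,\qquad\phi=\sum_{k=0}^r\lambda_kf_k' .
\]
So Lemma~\ref{pex} applies to the functions $\lambda_kg_k$, with $L^C\eps^c$ in place of $\eps$. After dividing by $\lambda_k$, we obtain affine functions $\ell_k$ with coefficients $\lesssim1$ and
\[
\E\Big[\mathbf 1_{\mathcal E}\,\big|\ip{u_k}{e'}-\ell_k(\ip{u_k}v)+\ip{f_k'}v\big|\Big]\lesssim\eps^c,\qquad k=1,\dots,r .
\]
Inverting the matrix with rows $u_1^T,\dots,u_r^T$ gives $\E[\mathbf 1_{\mathcal E}\|e'-Av-b\|]\lesssim\eps^c$ with $\|A\|,\|b\|\lesssim1$. Since $\tilde v=v+we'$, Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{boost}}
Fix a well located target and its estimate. We show that one trial has error $\lesssim\delta$ with probability at least $0.9$ over its helpers and answers. This suffices. The trials are independent, so a majority of them succeed with probability $1-d^{-20}$, and then the selected output has at most three times their error. Now average over the target and apply Markov's inequality. With probability $1-d^{-5}$ over the helpers, the added failure probability is at most $d^{-15}$. We argue in this way first for the user locator, and then, conditionally on its success, for the item locator.

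All helpers of a trial are well located except with probability $d^{-9}$. Each block offers $m_1m_2$ questions, and $1\le m_1m_2\rho\lesssim1$. By~\eqref{band} and Lemma~\ref{reg}(ii), the expected number of them in the band is $\lesssim\eps^{-1/4}$ over the whole trial. So the trial is abandoned with probability at most $0.01$.

\emph{No bad helper is used.} Call a helper item bad if $\|\tilde v_j-v_j\|>\eps\rho$. This has probability at most $\eps$. Consider a question that contains $j$, and condition on $j$ and its estimates. For a target user, the other item makes $|z|\le10R\rho$ with probability $\lesssim\rho$. For a target item $v$, the helper user does so with probability $\lesssim\rho/\|v-v_j\|$, by Lemma~\ref{reg}(i). The two-dimensional density bound gives $\E\|v-v_j\|^{-3/2}\lesssim1$. By H\"older's inequality, in either case a question has both a bad helper and $|z|\le10R\rho$ with probability $\lesssim\rho\eps^{1/3}$. Summed over the trial, this is $\lesssim\eps^{1/12}$, which is at most $0.01$.

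\emph{Near ties cut in every direction.} Call a question a \emph{tie} if $\delta<|z|\le2\delta$. Every tie is asked and answered correctly. Its \emph{normal} is $a=\sign(z)(v_l-v_j)$ for a target user, and $a=\sign(z)u_k$ for a target item. Fix a unit vector $\xi$, orthogonal to the target if the target is a user. We claim that for some $\gamma\gtrsim1$, a given question is a tie with $\ip a\xi\le-2\gamma$ with probability $\gtrsim\delta$.

For a target user $u$, the pair $(\ip u{v_l-v_j},\ip\xi{v_l-v_j})$ has density $\gtrsim1$ on a disc of radius $\gtrsim1$ about the origin, by Lemma~\ref{reg}(ii). This gives the claim. For a target item $v$, Lemma~\ref{reg}(i) shows that $|\ip{u_k}{v-\bar v}|\le\gamma_0/2$ with probability $\gtrsim1$. For small enough $\gamma\gtrsim1$, at least half of this probability remains when we also require $|\ip{u_k}\xi|\ge2\gamma$. Given such a user, the helper item produces a tie of the required sign with probability $\gtrsim\delta$, by Lemma~\ref{reg}(ii).

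Two distinct questions of a block are both ties with probability $\lesssim\delta^2$. This follows from the density bound, except when the target is an item and the questions share their helper item. In that case the probability is
\[
\lesssim\E\min\big(1,\delta^2/\|v-v_j\|^2\big)\lesssim\delta^2\log(1/\delta)\lesssim\delta^2 .
\]
Since $\eps^{1/8}\le m_1m_2\delta\lesssim\eps^{1/8}$, Bonferroni's inequality shows that a block contains a tie with $\ip a\xi\le-2\gamma$ with probability $\gtrsim\eps^{1/8}$. The $\lceil\eps^{-1/4}\rceil$ blocks are independent. Take a union bound over a $\gamma/(2R)$-net of the admissible $\xi$, which has at most $L^{Cr}$ points. With probability $0.99$,
\begin{equation}\label{surround}
\text{for every admissible $\xi$, some tie has }\ip a\xi\le-\gamma .
\end{equation}

\emph{Conclusion.} Assume all these events. For a target user, $y\ip u{\tilde v_l-\tilde v_j}\ge-3\eps\rho$ for every answer, so $u/\|u\|_\infty$ is feasible. Write any solution as $u'=\beta u+t\xi$, with $t\ge0$ and $\xi\perp u$ a unit vector. The tie in~\eqref{surround} gives
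\[
\beta|z|-\gamma t\ge-\delta/4-2\sqrt r\,\eps\rho\ge-\delta/2 .
\]
As $|\beta|\le\sqrt r$ and $\delta<|z|\le2\delta$, we get $t\lesssim\delta$ and $\beta\ge-1/2$. Since $\|u'\|\ge1$ and $t$ is small, in fact $\beta>1/2$. So $u'/\|u'\|$ is within $L^C\delta$ of $u$.

For a target item, $|\ip{\tilde u_k}{v'-\tilde v_j}-\ip{u_k}{v'-v_j}|\lesssim\delta$ for every question asked and every $v'\in[-R,R]^r$. So $v$ is feasible if $C_1$ is large enough. Write any solution as $v'=v+t\xi$ with $t\ge0$ and $\|\xi\|=1$. The tie in~\eqref{surround} gives $2\delta-\gamma t\ge-L^C\delta$, so $t\lesssim\delta$. \qed

\subsection{Proof of Proposition~\ref{lower}}
(a) Some user receives at most $d_2^2/1000$ questions. Replace her vector $u$ by a uniformly random $u'$ at angle $\varphi=200/d_2^2$ from it. The new instance has the same distribution as the old one. Given $u$ and $u'$, they order a given pair of items differently with probability $\varphi/\pi$. So all answers are unchanged with probability at least $0.9$.

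Let $Z$ count all pairs that are ordered differently. Then $\E Z\ge30$ for large $d_2$. Disjoint pairs are independent. Given one item, whose projection on the span of $u,u'$ is $x$, the other item makes the pair discordant with probability at most $C\varphi(1+\|x\|)$. Thus $\operatorname{Var}Z\le\E Z+Cd_2^3\varphi^2$, and $\Prob(Z=0)\le0.1$. With probability at least $0.8$, the two instances give the same data and different rankings. The method is then wrong on at least one of them.

(b) Let $\Theta_{k,l}=l$. Adding $3/2$ to one entry $(k,l)$ with $l<d_2$ gives a matrix of rank at most two. It changes only user $k$'s comparison of items $l$ and $l+1$. On input $\Theta$, the method must therefore ask each of these $d_1(d_2-1)$ questions with probability at least $1/3$. \qed

\subsection{Log-Concave, Whitney and Scenario Bounds}\label{tools}
\emph{Log-concave densities}~\cite[Section~5]{LV}. Marginals of log-concave functions are log-concave. Let $p_0$ be a log-concave density on $\R^m$ with mean zero and identity covariance. Then $\Prob(\|v\|>t\sqrt m)\le e^{1-t}$, and $p_0(x)\ge e^{-Cm}\sup p_0$ for $\|x\|\le1/9$. For $m\le2$ we also have $c\le\sup p_0\le C$.

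\emph{Whitney's inequality}~\cite[Chapters~2 and~6]{DL}. For $g\in L^1(I)$ on a bounded interval, let $\omega(h)$ be the supremum over $0<t\le h$ of the integral of $|\nabla_t^2g|$ over $\{s:s,s+2t\in I\}$. Then some affine $\ell$ satisfies $\int_I|g-\ell|\le C\omega(|I|)\le C(1+|I|/h)^2\omega(h)$.

\emph{The scenario bound}~\cite{CC}. Let $K_1,\dots,K_{N+1}$ be i.i.d.\ random closed convex subsets of $\R^m$ with a common point. The point of least norm in $K_1\cap\dots\cap K_N$ lies outside $K_{N+1}$ with probability at most $m/(N+1)$. Indeed, by Helly's theorem at most $m$ of the $N+1$ sets change the optimum when deleted, and the sets are exchangeable.

\section{Discussion}
We have shown that a population with low-rank preferences can sort all of its lists exactly from a nearly linear number of comparisons, with no features given. The exponent in Theorem~\ref{main} is large, and the procedure is not meant to be practical. We do not know whether $O(r(d_1+d_2)\log d)$ comparisons suffice. The lower bound in Assumption~\ref{ass}(b) is used only to locate individual items in Lemma~\ref{boost}. It excludes populations confined to a narrow cone, in which extreme items have few near ties. Removing it remains open, as does the extension to ideal-point models, whose item vectors lie on a paraboloid.

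\end{document}
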